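# Generalized Matrix Logarithms and the Region Filled by Weighted Centers for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brinkhuis, Luo and Zhang defined weighted centers for semidefinite programming through the barrier $-\langle W,\log X\rangle$, and found that some strictly feasible pairs are not centers. In this paper we study how far this defect can be repaired by replacing $\log X$ with another matrix concave map. We require that the duality gap at a $W$-center remain $\operatorname{tr}W$ and that $W=I$ still give the standard barrier. We measure the widest neighborhood of the central path that is filled with centers at all $n\times n$ matrices $X$ of condition number at most $\kappa$. For the logarithm this width is exactly $\sqrt\kappa\log\kappa/(\kappa-1)$, and no orthogonally equivariant map in the class does better. No map in the class does better than $102\,n/\log\kappa$. For each fixed $n\ge2$, we construct a map, depending on $\kappa$, that attains this bound up to a constant and a power of $\log\log\kappa$. The proofs also show that, for fixed $n$, the least distortion of an immersion of a ball of radius $R$ in $SL_n(\mathbb R)/SO_n$ into Euclidean space of the same dimension is $R^{1+o(1)}$.

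**Keywords:** matrix concavity, weighted centers, semidefinite programming, immersions.

**AMS subject classification:** 90C22, 15A42, 53C23.

## 1 Introduction

In linear programming, every strictly feasible primal-dual pair $(x,z)$ is a weighted center: it satisfies the optimality conditions for the barrier $-\sum_i w_i\log x_i$ with $w_i=x_iz_i$. A weighted path can therefore be started from any such pair. For semidefinite programming (SDP), Brinkhuis, Luo and Zhang [3] proposed the barrier $-\langle W,\log X\rangle$ with $W\succ0$. It keeps four features of the scalar barrier. It is linear in the weight, it is convex in $X$, the duality gap at the $W$-center is $\operatorname{tr}W$, and $W=I$ gives $-\log\det X$. However, an example in [3, Section 4] shows that its centers miss part of the feasible region.

Our interest is in how much is missed, and in whether the logarithm is to blame. We consider all continuously differentiable barriers $-\langle W,\Phi(X)\rangle$ with these four features. For each of them, let $\beta_\Phi(\kappa)$ be the width of the largest spectral norm neighborhood of the central path that consists of centers as long as $X$ has condition number at most $\kappa$. Large $\kappa$ is the relevant case, since $X$ becomes ill-conditioned as it approaches a nonzero singular optimal solution.

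We first show that
$$\beta_{\log}(\kappa)=\frac{\sqrt\kappa\,\log\kappa}{\kappa-1},$$
and that this is optimal among maps $\Phi$ that commute with orthogonal changes of basis (Section 2). Without that symmetry the answer is very different. For $n\ge2$ and $\kappa\ge e^3$ we prove
$$\frac{1}{C_n\log\kappa\,(\log\log\kappa)^{C_n}}\ \le\ \sup_\Phi\beta_\Phi(\kappa)\ \le\ \frac{102\,n}{\log\kappa},\tag{1}$$
where $C_n$ depends only on $n$. The upper bound (Section 3) shows that no such barrier fills any neighborhood of fixed width. The lower bound (Sections 4 and 5) shows that the logarithm is nevertheless exponentially far from optimal. For fixed $n$, the logarithm fills a neighborhood of width $\beta$ up to condition number $\beta^{-2+o(1)}$, whereas the best barriers do so up to $\exp(\beta^{-1+o(1)})$. The barriers we construct are self-concordant after scaling. They depend on $\kappa$, and they are not required to reduce to the weighted scalar barrier on diagonal matrices.

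Behind (1) is a question of geometry. The positive definite matrices of determinant one form the curved space $SL_n(\mathbb R)/SO_n$, which for $n=2$ is the hyperbolic plane. The map $\Phi$ draws a flat chart of this space, possibly with overlaps, and the width is governed by the local distortion of that chart. On a ball of radius $R$ the logarithm has distortion exponential in $R$. We show that the least possible distortion lies between $R/(72\sqrt n)$ and $C_nR(\log R)^{C_n}$ for $R\ge3$.

There are several other notions of weighted center for SDP. Sturm and Zhang [16] and Monteiro and Pang [13] define centers by equations. Chua [4, 5] uses weighted Cholesky barriers and obtains a bijective target map. The barriers in [5] depend on a chain of faces determined by the weight, so they are not linear in $W$, and (1) does not apply to them. For the class considered here we know of no earlier result on coverage other than the example in [3].

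On the geometric side, Milnor [12] proved that polar coordinates, the analogue of the logarithm, give the best chart of a spherical cap; see also Petrunin [14]. Our construction shows that the corresponding statement for large hyperbolic discs fails by an exponential factor when overlaps are allowed. Volume growth is a familiar obstruction to embeddings [15], but our maps need not be injective, so a direct comparison of volumes is not available. A different obstruction caused by negative curvature, for barriers on manifolds, is given in [6]. Our construction uses the immersion theory of open manifolds [8, 10], including the classical idea of pushing singular points out along disjoint rays. The use of exponential growth to find enough rays is in the spirit of Block and Weinberger [2], and Lemma 4.4 is a variant of the quantitative immersion theory of Guth [9]. The new step is the change of metric in Subsection 4.2, which makes the cost of pushing nearly linear in the length of the rays.

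Throughout, $n\ge2$. We write $\mathcal S^n$, $\mathcal S^n_{++}$ and $\mathcal S^n_0$ for the real symmetric, positive definite and traceless symmetric matrices, and put $d=\dim\mathcal S^n_0=n(n+1)/2-1$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|H\|_X=\|X^{-1/2}HX^{-1/2}\|_F$. The condition number of $X$ is $\operatorname{cond}X$. Adjoints refer to the trace inner product.

## 2 Generalized logarithms

**Definition 2.1** A $C^1$ map $\Phi:\mathcal S^n_{++}\to\mathcal S^n$ is a *generalized logarithm* if

(a) $\Phi((1-\alpha)X+\alpha Y)\succeq(1-\alpha)\Phi(X)+\alpha\Phi(Y)$ for $0\le\alpha\le1$;

(b) $\Phi(sX)=\Phi(X)+(\log s)I$ for $s>0$;

(c) $\operatorname{tr}\Phi(X)=\log\det X$.

It is *equivariant* if $\Phi(QXQ^T)=Q\Phi(X)Q^T$ for every orthogonal $Q$.

Put $b_W(X)=-\langle W,\Phi(X)\rangle$. Following [3], consider the problem
$$\text{minimize }\ \langle C,X\rangle+b_W(X)\quad\text{subject to }\ \langle A_i,X\rangle=b_i,\quad i=1,\dots,m.\tag{2}$$
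A strictly feasible $X$ and a dual slack $Z=C-\sum_iy_iA_i$ satisfy its optimality conditions exactly when
$$Z=D\Phi(X)^*W.\tag{3}$$
We then call $(X,Z)$ a *$W$-center*. Equation (3) does not involve the problem data, and every pair of positive definite matrices is strictly feasible for some SDP. We may therefore study (3) by itself.

Condition (a) says that $b_W$ is convex for all $W\succ0$. Condition (b) is equivalent to $D\Phi(X)[X]=I$, that is, to the identity $\langle X,Z\rangle=\operatorname{tr}W$ of [3, Theorem 4.4]. Condition (c) says that $b_I=-\log\det$. Some such normalization is needed. The matrix concave map $-X^{-1}$ makes every pair a center, with $W=XZX$, but it satisfies neither (b) nor (c).

**Definition 2.2** The *width* $w_\Phi(X)$ is the supremum of all $\beta\ge0$ such that every $Z\in\mathcal S^n$ with
$$\|X^{1/2}ZX^{1/2}-\mu I\|<\beta\mu,\qquad\mu=\langle X,Z\rangle/n,$$
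satisfies (3) for some $W\succ0$. For $\kappa>1$, let
$$\beta_\Phi(\kappa)=\inf\{w_\Phi(X):\operatorname{cond}X\le\kappa\}.$$

The width is determined by the scaled derivative $T_X(E)=D\Phi(X)[X^{1/2}EX^{1/2}]$.

**Lemma 2.3** *Let $\Phi$ be a generalized logarithm. Then $T_X$ preserves positive semidefiniteness, the identity and the trace, and $\|T_XE\|_F\le\|E\|_F$. Moreover,*
$$w_\Phi(X)=\min\{\|T_X^*E\|:E\in\mathcal S^n_0,\ \|E\|=1\}.\tag{4}$$
*If $\sigma(X)$ is the least singular value of $T_X$ on $\mathcal S^n_0$, then*
$$\sigma(X)/\sqrt n\le w_\Phi(X)\le\sqrt n\,\sigma(X).\tag{5}$$

**Proof.** Differentiating (b) and (c) gives $T_XI=I$ and $\operatorname{tr}T_XE=\operatorname{tr}E$. For $H\succ0$ and $s>0$, concavity gives
$$\Phi(H)+(\log s)I=\Phi(sH)\preceq\Phi(X)+D\Phi(X)[sH-X].$$
Divide by $s$ and let $s\to\infty$ to obtain $D\Phi(X)[H]\succeq0$. Kadison's inequality $(T_XE)^2\preceq T_X(E^2)$ for positive unital maps [1, Chapter 2] now gives the Frobenius bound.

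Equation (3) reads $X^{1/2}ZX^{1/2}=T_X^*W$. If $T_X$ is singular, both sides of (4) vanish. Otherwise write $X^{1/2}ZX^{1/2}=\mu(I+E)$ with $E\in\mathcal S^n_0$. The only possible weight is $\mu(I+(T_X^*)^{-1}E)$. It is positive definite for both $E$ and $-E$ if and only if $\|(T_X^*)^{-1}E\|<1$. This proves (4), and (5) follows from $\|E\|\le\|E\|_F\le\sqrt n\|E\|$. **Q.E.D.**

We write
$$S(u)=\frac{\sinh u}{u}=\int_0^1\cosh(su)\,ds.$$

**Theorem 2.4** *Let $\operatorname{cond}X=\kappa$. Every equivariant generalized logarithm $\Phi$ satisfies*
$$w_\Phi(X)\le w_{\log}(X)=\frac1{S(\frac12\log\kappa)}.$$
*In particular, $\beta_{\log}(\kappa)=\sqrt\kappa\log\kappa/(\kappa-1)$.*

**Proof.** Let $u=\frac12\log\kappa$. We may take $X=\operatorname{Diag}(x_1,\dots,x_n)$ with $x_1\ge\dots\ge x_n$. Since $T_X^*$ is positive and unital, (4) gives $w_\Phi(X)\le1$, which is the required upper bound if $\kappa=1$.

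Suppose $\kappa>1$. Equivariance under sign changes shows that $\Phi(X)=\operatorname{Diag}(\varphi_1,\dots,\varphi_n)$. Equivariance and (c) give $\Phi(I)=0$. By Lemma 2.3, $\Phi$ is monotone, so $\log x_n\le\varphi_i\le\log x_1$. Let $E$ have ones in positions $(1,n)$ and $(n,1)$ and zeros elsewhere. Differentiating the equivariance identity along rotations of this coordinate plane yields
$$(x_1-x_n)D\Phi(X)[E]=(\varphi_1-\varphi_n)E.$$
Hence $T_X$, and therefore $T_X^*$, has a real eigenvalue on $\mathcal S^n_0$ of modulus at most
$$\frac{\sqrt{x_1x_n}\,\log\kappa}{x_1-x_n}=\frac1{S(u)}.$$
By (4), $w_\Phi(X)\le1/S(u)$.

The logarithm is itself an equivariant generalized logarithm [3, Section 2], so it remains to bound its width from below. Scale $X$ so that the numbers $a_i=\frac12\log x_i$ lie in $[-u/2,u/2]$. By the divided difference formula [3, Theorem 3.6], $T_X$ is self-adjoint and $T_X^{-1}$ multiplies the $(i,j)$ entry by $S(a_i-a_j)$. With $A=\operatorname{Diag}(a_1,\dots,a_n)$, this means that for every $E$,
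$$T_X^{-1}E=\int_0^1\big[\cosh(sA)\,E\cosh(sA)-\sinh(sA)\,E\sinh(sA)\big]\,ds.$$
The integrand has norm at most $(\cosh^2\frac{su}2+\sinh^2\frac{su}2)\|E\|=\cosh(su)\|E\|$. Thus $\|T_X^{-1}E\|\le S(u)\|E\|$, and (4) completes the proof. **Q.E.D.**

## 3 An upper bound on the width

Give $\mathcal P=\{X\succ0:\det X=1\}$ the Riemannian metric $\|H\|_X$. Its geodesics through $I$ are the curves $e^{sA}$, and its open ball of radius $R$ about $I$ is
$$B_R=\{e^A:A\in\mathcal S^n_0,\ \|A\|_F<R\};$$
see [1, Chapter 6]. By the formula for $T_X^{-1}$ above, the Jacobian of $A\mapsto e^A$ is
$$J(A)=\prod_{i<j}S\Big(\frac{\lambda_i(A)-\lambda_j(A)}2\Big).$$

**Proposition 3.1** *Suppose that $\gamma>0$ and that a $C^1$ map $\Psi:B_R\to\mathbb R^d$ satisfies $\gamma|v|\le|d\Psi(v)|\le|v|$ for all tangent vectors $v$. Then $\gamma\le72\sqrt n/R$.*

**Proof.** Define the *flat length* of a path in $B_R$ to be the length of its image, and define flat distances and flat balls accordingly. Put $\rho=\gamma R/4$, and let $v_d$ be the volume of the Euclidean unit ball.

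Fix $X\in B_{R/2}$. A path from $X$ of flat length less than $2\rho$ has length less than $R/2$. All such paths therefore stay in a compact subset of $B_R$. Since $\Psi$ is a local diffeomorphism, every segment of length less than $2\rho$ from $\Psi(X)$ can be lifted. As in John [11], these lifts define a $C^1$ right inverse of $\Psi$ on the Euclidean ball of radius $2\rho$. By uniqueness of path lifting, its image is the flat ball of radius $2\rho$ about $X$. This has two consequences.

First, the flat $\rho$-ball about $X$ has Riemannian volume at most $v_d(\rho/\gamma)^d=v_d(R/4)^d$. Second, the flat $2\rho$-ball about $X$ contains at most $5^d$ points at mutual flat distance at least $\rho$. Hence any subset of it is covered by $5^d$ flat $\rho$-balls centered in that subset.

Let $N(s)$ be the least number of flat $\rho$-balls centered in $B_s$ that cover $B_s$. Flat length is at most length, so $N(s)=1$ for $s\le\rho$. For the same reason, doubling the radii in a cover of $B_s$ gives a cover of $B_{s+\rho}$. Thus $N(s+\rho)\le5^dN(s)$ when $s+\rho\le R/2$. It follows that
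$$\operatorname{vol}B_{R/2}\le5^{2d/\gamma}\,v_d(R/4)^d.\tag{6}$$

For a lower bound on this volume, let $k=\lfloor n/2\rfloor$. Choose $A_0\in\mathcal S^n_0$ with $\|A_0\|_F=R/4$ and with two eigenvalues, of multiplicities $k$ and $n-k$. If they differ by $2u$, then $(R/4)^2=4u^2k(n-k)/n$, so $u\ge R/(4\sqrt n)$.

The function $\log S$ is even and convex, and a symmetric convex function of the eigenvalues is a convex function of the matrix [7]. Hence $\log J$ and $J$ are convex. Integrating $J$ over the Euclidean ball of radius $R/4$ about $A_0$ gives
$$\operatorname{vol}B_{R/2}\ge v_d(R/4)^d\,S(u)^{k(n-k)}.\tag{7}$$
Now $d\le\frac52k(n-k)$ and $S(u)\ge\frac12e^{u/2}$. Comparing (6) with (7), and using $\gamma\le1$, we get
$$\frac R{4\sqrt n}\le u\le\frac{2(5\log5+\log2)}\gamma\le\frac{18}\gamma.$$
**Q.E.D.**

**Theorem 3.2** *Every generalized logarithm satisfies $\beta_\Phi(\kappa)\le102\,n/\log\kappa$ for all $\kappa>1$.*

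**Proof.** We may assume $\beta_\Phi(\kappa)>0$. Put $R=(\log\kappa)/\sqrt2$, so that $\operatorname{cond}X\le\kappa$ on $B_R$. By (c), $\Phi$ maps $\mathcal P$ into $\mathcal S^n_0$. By Lemma 2.3, it satisfies the hypothesis of Proposition 3.1 with $\gamma=\beta_\Phi(\kappa)/\sqrt n$. Finally, $72\sqrt2<102$. **Q.E.D.**

The obstruction also affects primal centers alone. Suppose $X,Z\succ0$ satisfy (3) for no $W\succ0$, and take $m=1$, $C=A_1=Z$ and $b_1=\langle X,Z\rangle$. Every dual slack is then a multiple of $Z$. So the strictly feasible matrix $X$ solves (2) for no weight $W\succ0$.

## 4 Constructing immersions with small distortion

In this section we show that Proposition 3.1 is nearly sharp in $R$. It is convenient to work with Cholesky factors. Let $G$ be the group of lower triangular matrices with positive diagonal and determinant one. Give it the left-invariant metric defined by the Frobenius norm on its Lie algebra. The function $t(L)=\log L_{11}$ is a 1-Lipschitz homomorphism from $G$ to $\mathbb R$.

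Let $r\ge3$ and $\Lambda=\log r$. A quantity is *bounded* if it has a bound independent of $r$ and of the point. It is *tame* if it is at most $M\Lambda^M$, with $M$ independent of $r$ and of the point. These bounds may depend on $n$ and, for derivatives, on the order of differentiation. Constants depend only on $n$.

**Theorem 4.1** *For every $r\ge3$ there is a bounded smooth map $\Psi:G\to\mathbb R^d$ whose derivatives of every order along unit left-invariant vector fields are tame, and such that*
$$|d\Psi(v)|\ge\frac{|v|}{C_n\,r\,\Lambda^{C_n}}\qquad\text{wherever }|t|\le r.$$

Immersion theory provides a map that is nonsingular outside small balls about a separated set of points. We must move these balls out of a slab of thickness $2r$. To do so, we fill the space with disjoint tubes leading out of the slab, and change the metric so that the cores of the tubes become short. This change costs a factor $r$. Every other step costs only a tame factor.

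### 4.1 Disjoint tubes

Let $\Delta=\operatorname{Diag}(1,-\frac1{n-1},\dots,-\frac1{n-1})$ and $R_u(L)=Le^{u\Delta}$. This flow has speed less than 2 and increases $t$ by $u$. In the left-invariant trivialization its differential is $Y\mapsto e^{-u\Delta}Ye^{u\Delta}$. This multiplies the entries $Y_{i1}$, $i>1$, by $e^{un/(n-1)}$ and fixes the others. Thus $R_u$ does not decrease distances when $u\ge0$.

For $k=0,1,2,\dots$ choose a maximal 1-separated subset $N_k$ of the level set $\{t=k\}$, with $N_k\supseteq R_1N_{k-1}$ and $N_{-1}=\emptyset$. Call the points of $N_k\setminus R_1N_{k-1}$ *roots*. The *ray* of a root $a$ is $\{R_ua:u\ge0\}$.

At any common level, two distinct rays are at least 1 apart. Suppose two points on distinct rays are at distance $\delta$. Moving the lower one along its ray to the level of the other gives $1\le\delta+2\delta$. So distinct rays are at distance at least $1/3$.

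Identify $\mathbb R^{d-1}$ isometrically with the kernel of $dt$ in the Lie algebra. The *tube* of a root $a$ is the set with coordinates
$$(s,y)\longmapsto a\,e^{(s+5)\Delta}\exp(y/100),\qquad s>-5,\quad|y|<5.$$
It lies within $1/20$ of the ray, so distinct tubes are at distance at least $1/5$. In these coordinates,
$$t=t(a)+s+5,\qquad R_u(s,y)=(s+u,\ e^{-u\Delta}ye^{u\Delta}).\tag{8}$$
Let $\mathcal F$ be the complement in $G$ of all the sets $\{s>-1,\ |y|<2\}$. The *mouth* of a tube is its point $(-1,0)$, which belongs to $\mathcal F$.

**Lemma 4.2** *Every $x\in\mathcal F$ with $t(x)\ge0$ is joined to a mouth by a path in $\mathcal F$ of bounded length.*

**Proof.** After moving radially in $y$ if necessary, we may assume that $x$ lies in none of the sets $\{s>-1,\ |y|<3\}$. Let $Y$ be the matrix unit in position $(2,1)$. For a small constant $c>0$, the arc $\Gamma=\{xe^{zY}:|z|\le c\}$ lies in $\mathcal F$ and in a level set of $t$.

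Given $T>0$, choose $u\in[T,T+1]$ so that $k=t(x)+u$ is an integer. The arc
$$R_u\Gamma=\{(R_ux)e^{zY}:|z|\le ce^{un/(n-1)}\}$$
has diameter tending to infinity with $T$, uniformly in $x$. It is covered by the unit balls about $N_k$. Hence the number of points of $N_k$ within distance 1 of it also tends to infinity.

Only boundedly many of these points, independently of $T$, lie on rays that meet the level $t(x)$. Indeed, $R_{-u}$ sends such points to a 1-separated set within distance $1+c$ of $x$. The remaining points have their roots at levels in $(t(x),k]$. Taking $T$ to be a large constant, we obtain a mouth at bounded distance from $x$.

If $d\ge3$, join $x$ to that mouth by a shortest path. It meets boundedly many of the sets $\{s\ge-1,\ |y|\le2\}$. For each in turn, replace the part between the first and last contact by a path on the boundary of that set. The replacement can have bounded length, because the sphere $|y|=2$ is connected and $s$ changes by a bounded amount.

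If $d=2$, then $R_u\Gamma$ is an interval of the level curve $t=k$. All but boundedly many of the points counted above lie on this interval. So, for a large constant $T$, the forward orbit of some point of $\Gamma$ reaches a mouth in bounded time. By (8), $|y|$ does not decrease along an orbit. The orbit can therefore leave $\mathcal F$ only through a face $\{s=-1,\ |y|<2\}$. Follow it to the first such face, and then move within that face to its mouth. **Q.E.D.**

### 4.2 A metric in which the tubes are short

On the axis $y=0$, the coordinate frame $(\partial_s,\partial_{y_1},\dots,\partial_{y_{d-1}})$ agrees with a left-invariant frame that is the same for all tubes. Its matrix $Q(y)$ relative to that frame depends only on $y$, and $Q(0)=I$. Fix a smooth product cutoff $\zeta(s,y)\in[0,1]$, supported in the tube and equal to 1 for $s\ge-4$, $|y|\le4$. Use the frame with matrix $Q(\zeta y)$ in each tube and the left-invariant frame elsewhere.

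This gives a global frame $e_0,\dots,e_{d-1}$ that equals the coordinate frame for $s\ge-4$, $|y|\le4$. The transition matrices between it and the left-invariant frame are bounded, with all their derivatives.

Next fix a smooth function $\chi(y)$ that is a nonincreasing function of $|y|$, equals 1 for $|y|\le1/2$, and vanishes for $|y|\ge1$. Fix a smooth function $p(s)$ with $0\le p'\le1/100$, with $p=1$ for $s\le0$, and with $p'=1/100$ for $s\ge1$. In each tube put
$$\varphi(y)=r^{-\chi(y)},\qquad\lambda(s,y)=\varphi(y)+\frac{1-\varphi(y)}{p(s)}.$$
Then $\lambda=1$ unless $s>0$ and $|y|<1$. We extend $\lambda$ by 1 to all of $G$. Note that $1/r\le\lambda\le1$, and that in each tube
$$\max\{\varphi,1/p\}\le\lambda\le\varphi+1/p.\tag{9}$$
Let $\hat G$ denote $G$ with the frame
$$\hat e_0=\frac{e_0}{\Lambda\lambda},\qquad\hat e_i=\frac{e_i}\Lambda\quad(i\ge1),\tag{10}$$
and with the metric that makes this frame orthonormal. For a constant $c>0$,
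$$|v|_{\hat G}\ge c\,|v|_G/r.\tag{11}$$

**Lemma 4.3** *The manifolds $\hat G$ have bounded geometry, uniformly in $r$. That is, each point is the center of a chart, defined on a ball of fixed radius, in which the matrix of the frame (10) and its inverse are bounded with all their derivatives. Moreover, all derivatives of $\log\lambda$ of positive order along this frame are bounded.*

**Proof.** Consider a point $(s_0,y_0)$ with $s_0\ge-1$ and $|y_0|\le2$, and let $\lambda_0$ be the value of $\lambda$ there. Use the chart
$$s=s_0+\frac u{\Lambda\lambda_0},\qquad y=y_0+\frac v\Lambda,\qquad|u|,|v|<1.$$
By (9), $|s-s_0|\le p(s_0)$. Hence $s\ge-2$ and $p(s)/p(s_0)\in[0.99,1.01]$. The first $u$-derivative of this ratio is at most $1/100$. Its higher derivatives vanish unless $0\le s\le1$, and in that case $1/\lambda_0\le p(s_0)\le2$. So all its derivatives are bounded. The function
$$\log\frac{\varphi(y)}{\varphi(y_0)}=-\Lambda\big[\chi(y_0+v/\Lambda)-\chi(y_0)\big]$$
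is also bounded with all its derivatives.

By (9), it follows that $\lambda/\lambda_0$ is bounded above and away from zero, and has bounded derivatives. The frame in this chart is $((\lambda_0/\lambda)\partial_u,\partial_{v_1},\dots,\partial_{v_{d-1}})$, so both assertions hold here.

Every other point has a $G$-neighborhood of fixed radius on which $\lambda=1$. There we use a left translate of a fixed chart, rescaled by $\Lambda$. **Q.E.D.**

The next lemma uses only Lemma 4.3 and the classical immersion theorem. Its proof is given in the appendix.

**Lemma 4.4** *There is a constant $\delta>0$ such that, for each $r$, there are a $\delta$-separated set $\mathcal D\subset\hat G$ and a smooth map $f:\hat G\to\mathbb R^d$ with the following properties. The map $f$ and all its derivatives along the frame (10) are bounded. At all points at distance more than $\delta/4$ from $\mathcal D$, the differential $df$ has a bounded inverse.*

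### 4.3 Removing the singular points

An embedding between framed $d$-manifolds is called *tame* if the matrix of its differential, the inverse matrix, and all their derivatives along the source frame are tame. Cubes carry the coordinate frame. By the chain rule, tameness is preserved by inversion and by a bounded number of compositions.

A *cell* is a tame embedding of $[-1,1]^d$ into $\hat G$, together with an inner part and a marked point. The *inner part* is the image of $[-1+\theta,1-\theta]^d$, where $0<\theta<1$ and $1/\theta$ is tame. The *marked point* lies in the inner part. The cells in a family are always assumed to have common bounds. A set is *sparse* if the number of its points in each unit ball of $\hat G$ is tame.

**Lemma 4.5** *Let a sparse set $\mathcal D$ and a family of disjoint cells be given. One can move some of the points of $\mathcal D$ in each cell, including all those in its inner part, to its marked point, so that the resulting set $\mathcal D'$ is sparse and has the following property.*

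*There is an $\varepsilon_0>0$ with $1/\varepsilon_0$ tame such that, whenever $0<\varepsilon\le\varepsilon_0$ and $1/\varepsilon$ is tame, a tame diffeomorphism of $\hat G$ maps the $\varepsilon$-neighborhood of $\mathcal D$ into that of $\mathcal D'$.*

**Proof.** A cell is covered by a tame number of unit balls, so it contains a tame number of points of $\mathcal D$. By the pigeonhole principle, the region $1-\theta<|x|_\infty<1$ of its cube contains a shell $a-b\le|x|_\infty\le a+2b$, with $1/b$ tame, that has no point of $\mathcal D$. Move the points inside $[-a,a]^d$ to the marked point.

For a suitable $\varepsilon_0$, the $\varepsilon_0$-balls about the moved points lie in $[-a,a]^d$, and those about all other points of $\mathcal D$ miss $[-a-b,a+b]^d$.

For each $i$, choose a tame increasing diffeomorphism $h_i$ of $\mathbb R$, supported in $(-a-b,a+b)$, that maps $[-a,a]$ into a short subinterval about the $i$th coordinate of the marked point. Choose also a cutoff $\psi_i\in[0,1]$ of the other $d-1$ coordinates, with tame derivatives, equal to 1 on $[-a,a]^{d-1}$ and supported in $(-a-b,a+b)^{d-1}$. Apply successively the $d$ substitutions
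$$x_i\longmapsto(1-\psi_i)x_i+\psi_ih_i(x_i).$$
Each is a tame diffeomorphism. The subintervals can be taken with tame reciprocal length and so short that the composition sends $[-a,a]^d$ into the $\varepsilon$-ball about the marked point. Do this in every cell, and use the identity elsewhere.

Finally, the marked points are the centers of disjoint balls whose reciprocal radius is tame. By Lemma 4.3 they form a sparse set. **Q.E.D.**

We call the passage from $\mathcal D$ to $\mathcal D'$ a *round*. Note that $\mathcal D'$ does not depend on $\varepsilon$.

**Lemma 4.6** *A bounded number of rounds turns any sparse set into one with no point in $\{r<t<5r\}$.*

**Proof.** Call a point *active* if it initially lies in this slab or has been moved. Only active points need attention. Put $\rho_0=1/(4\sqrt d)$, and call $\{-1<s<5r,\ |y|<\rho_0\}$ the *core* of a tube.

*Step 1: moving all active points into the cores or into $\mathcal F\cap\{t\ge0\}$.* We must treat the points of the slab with $s>-1$ and $\rho_0\le|y|<2$. Each tube has finitely many. Write $y=\rho\xi$ with $|\xi|=1$. Cover the unit sphere by the concentric halves of finitely many fixed embedded $(d-2)$-cubes, which we call patches. For $d=2$ the patches are the two points of the sphere. We treat one patch at a time, considering the points whose direction lies in its concentric half.

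Write $\ell(s,\rho)=1/\lambda$. This function is nonincreasing in $\rho$. By (9),
$$\ell\le p,\qquad|\partial_s\ell|=\frac{(1-\varphi)p'}{(p\lambda)^2}\le\frac1{100}.$$
Since $\partial_\rho\log\ell=O(\Lambda)$, there is a constant $0<c\le\rho_0/2$ such that $\ell(s,\rho-c/\Lambda)\le2\ell(s,\rho)$ for $\rho\ge\rho_0$.

To a point $z=(s_z,\rho_z\xi_z)$ associate the cell
$$s=s_z+u\,\ell(s_z,\rho),\qquad|u|\le2,\quad\rho_z-c/\Lambda\le\rho\le3,\quad\xi\text{ in the patch}.$$
It lies in $\{s\ge-3,\ |y|\le3\}$, where the coframe of $\hat G$ is $(\Lambda\lambda\,ds,\Lambda\,dy)$. On the cell,
$$\lambda\,ds=\frac{\ell(s_z,\rho)}{\ell(s,\rho)}\big(du+u\,\partial_\rho\log\ell(s_z,\rho)\,d\rho\big).$$
The ratio lies in $[1/2,2]$, and $\partial_\rho^k\log\ell(s_z,\rho)=O(\Lambda^k)$ for $k\ge1$. Repeated differentiation, using the last assertion of Lemma 4.3, shows that the parametrization by $(u,\rho,\xi)$ is tame. After rescaling to a cube, choose the inner part to contain all points with $|u|\le1$, $\rho_z\le\rho\le2$, and $\xi$ in the concentric half of the patch. Mark the point $(s_z,2\xi_z)$, which lies in $\mathcal F\cap\{t\ge0\}$.

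In each tube, go through the points in order of increasing $\rho_z$. Keep the cell of $z$ if
$$|s_z-s_{z'}|>\ell(s_{z'},\rho_z)\quad\text{for every previously kept }z'.\tag{12}$$
Every point under consideration then lies in the inner part of a kept cell.

Suppose that the cell of $z$ meets that of an earlier kept point $z'$, and put $\ell_z=\ell(s_z,\rho_z)$. For some $\rho\ge\rho_z-c/\Lambda$,
$$|s_z-s_{z'}|\le2\ell(s_z,\rho)+2\ell(s_{z'},\rho)\le8\ell_z+0.02\,|s_z-s_{z'}|.$$
Hence $|s_z-s_{z'}|\le9\ell_z$. If $z'$ and then $z''$ are two such earlier points, (12) gives
$$|s_{z''}-s_{z'}|>\ell(s_{z'},\rho_{z''})\ge\ell(s_{z'},\rho_z)\ge0.9\,\ell_z.$$
So each kept cell meets at most 21 earlier ones. Greedy coloring splits the kept cells of all tubes into 22 disjoint families. Perform a round with each family. Every point under consideration is moved in one of these rounds, and every moved point ends at a marked point.

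*Step 2: moving all active points into the cores or to the mouths.* In this step distances refer to $G$. Fix a small constant $\tau>0$. Let $\mathcal F_j$ consist of the points joined to a mouth by a path in $\mathcal F$ of length at most $j\tau$. By Lemma 4.2, all active points outside the cores lie in $\mathcal F_j$ for some bounded $j$.

Take a maximal $\tau$-separated subset of $\mathcal F_{j-1}$. The balls of radius $2\tau$ about its points cover $\mathcal F_j$. At each of these points $x$, use the cell $x\exp([-4\tau,4\tau]^d)$, in orthonormal coordinates on the Lie algebra. Mark it at $x$, and take $x\exp([-3\tau,3\tau]^d)$ as its inner part.

For small $\tau$, the inner part contains the $2\tau$-ball about $x$, and $\lambda=1$ on the cell. In particular the cell is tame. Each cell meets boundedly many others, so the cells split into boundedly many disjoint families. The corresponding rounds put all active points outside the cores into $\mathcal F_{j-1}$. Repeat until $j=0$.

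*Step 3: moving along the cores.* In each tube take the cell
$$-2\le s\le6r,\qquad|y|_\infty\le2\rho_0.$$
Here $|y|\le1/2$, so $\lambda$ depends only on $s$. Replace $s$ by the coordinate $\int_0^s\lambda$. In the new coordinates the frame (10) is $1/\Lambda$ times the coordinate frame. Moreover,
$$\int_{-2}^{6r}\lambda\,ds\le\int_{-2}^{6r}\Big(\frac1r+\frac1{p(s)}\Big)ds=O(\Lambda).$$
Thus the cell is tame. The integrals of $\lambda$ over $[-2,-1]$ and $[5r,6r]$ are at least 1. We can therefore choose the inner part to contain the closure of the core, which includes the mouth. Mark the point $(5r,0)$. These cells are disjoint, and by (8) one round takes every active point into $\{t>5r\}$. **Q.E.D.**

**Proof of Theorem 4.1:** Take $f$ and $\mathcal D$ from Lemma 4.4, and apply Lemma 4.6 to obtain $\mathcal D'$. Choose $\varepsilon$, with $1/\varepsilon$ tame, small enough for all the rounds. By (11), we may also assume that every $\varepsilon$-ball of $\hat G$ lies within $G$-distance less than $r$ of its center. Then the $\varepsilon$-neighborhood of $\mathcal D'$ misses the slab $\{2r\le t\le4r\}$.

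The balls of radius $\delta/2$ about $\mathcal D$ are disjoint. A radial diffeomorphism in normal coordinates shrinks the closed $\delta/4$-balls into the $\varepsilon$-balls, and it can be chosen tame. Follow it by the diffeomorphisms of the rounds, and call the composition $h$. Then $h$ is tame, and $h^{-1}$ maps the slab to points at distance more than $\delta/4$ from $\mathcal D$.

Put $\Psi=f\circ h^{-1}$. It is bounded and has tame derivatives along the frame (10). On the slab, the inverse of its differential is tame for the metric of $\hat G$. Inequality (11) gives the required lower bound for the metric of $G$.

We have $e_0=\Lambda\lambda\hat e_0$ and $e_i=\Lambda\hat e_i$. By Lemma 4.3 and $\lambda\le1$, the derivatives of $\lambda$ along (10) are bounded. Hence $\Psi$ has tame derivatives along the $e_i$, and therefore along unit left-invariant fields. Composing with left translation by $e^{3r\Delta}$ replaces the slab by $\{|t|\le r\}$. **Q.E.D.**

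For $X\succ0$, let $L(X)\in G$ be the Cholesky factor of $(\det X)^{-1/n}X$. The map $L:\mathcal P\to G$ is a diffeomorphism that intertwines two transitive isometric actions of $G$. It is therefore bi-Lipschitz, with constants depending only on $n$. Also,
$$|t(L(X))|=\frac12\Big|\log\frac{X_{11}}{(\det X)^{1/n}}\Big|\le\frac12\log\operatorname{cond}X.\tag{13}$$
Define the *distortion* of an immersion $\Psi$ to be $\sup|d\Psi(v)|/\inf|d\Psi(v)|$, taken over all unit tangent vectors. Proposition 3.1 and Theorem 4.1 with $r=R$ give the following result.

**Corollary 4.7** *For $R\ge3$, the infimum of the distortions of $C^1$ immersions $B_R\to\mathbb R^d$ lies between $R/(72\sqrt n)$ and $C_nR(\log R)^{C_n}$.*

## 5 Weighted barriers of nearly optimal width

It remains to turn the immersion into a matrix concave map. This is where the bounds on higher derivatives are used.

**Theorem 5.1** *For each $n\ge2$ there is a constant $C_n$ such that, for every $\kappa\ge e^3$, some $C^\infty$ generalized logarithm $\Phi$ satisfies*
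$$\beta_\Phi(\kappa)\ge\frac1{C_n\log\kappa\,(\log\log\kappa)^{C_n}}.$$
*For this $\Phi$ and every $W\succ0$, problem (2) has a unique solution whenever the SDP and its dual are strictly feasible. If $W$ is scaled so that $\operatorname{tr}W=2n$, then $b_W$ is a self-concordant barrier with parameter at most $3n$.*

**Proof.** Apply Theorem 4.1 with $r=\log\kappa$. Identify $\mathbb R^d$ isometrically with $\mathcal S^n_0$, and put $\Theta(X)=\Psi(L(X))$. If $X=MM^T$ is the Cholesky factorization, then for small $s$,
$$L(X+sH)=L(X)\,L(I+sM^{-1}HM^{-T}),\qquad\|M^{-1}HM^{-T}\|_F=\|H\|_X.$$
The left-invariant derivatives of $\Psi$ are tame. So there is an $\eta>0$, with $1/\eta$ tame, such that for all $X\succ0$ and $H\in\mathcal S^n$,
$$\eta\,\|D^k\Theta(X)[H,\dots,H]\|_F\le\tfrac1{10}\|H\|_X^k,\qquad k=1,2,3.\tag{14}$$
Define
$$\Phi(X)=\frac1n\big[(\log\det X)\,I+\eta\,\Theta(X)\big].$$
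Since $\Theta$ is traceless and invariant under scaling, conditions (b) and (c) hold. Since $D^2\log\det X[H,H]=-\|H\|_X^2$, inequality (14) gives
$$D^2\Phi(X)[H,H]\preceq-\frac{0.9}n\|H\|_X^2\,I.$$
This proves (a).

For $E\in\mathcal S^n_0$ we have $T_XE=(\eta/n)D\Theta(X)[X^{1/2}EX^{1/2}]$, which is unchanged when $X$ is scaled to determinant one. Suppose $\operatorname{cond}X\le\kappa$. By (13), Theorem 4.1 and the bi-Lipschitz property of $L$, the quantity $1/(r\sigma(X))$ is tame. The bound on the width now follows from (5).

Finally, put $\nu=\operatorname{tr}W/n$. From (14) and $|\langle W,E\rangle|\le\|E\|_F\operatorname{tr}W$ we obtain
$$|Db_W[H]|\le\nu(\sqrt n+0.1)\|H\|_X,\qquad D^2b_W[H,H]\ge0.9\,\nu\|H\|_X^2,\qquad|D^3b_W[H,H,H]|\le2.1\,\nu\|H\|_X^3.$$
Thus $b_W$ is strictly convex. It differs from $-\nu\log\det X$ by a bounded function, so (2) has compact sublevel sets under primal-dual strict feasibility. This gives existence and uniqueness. For $\nu=2$, the three estimates imply $|D^3b_W|\le2(D^2b_W)^{3/2}$ and $(Db_W)^2\le3n\,D^2b_W$ in every direction. **Q.E.D.**

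Theorems 3.2 and 5.1 together prove (1). By Theorem 2.4, the maps of Theorem 5.1 cannot be equivariant when $\kappa$ is large. We have not determined the correct dependence on $n$. We also do not know whether the power of $\log\log\kappa$ is necessary, or whether a single map achieves the lower bound in (1) for all $\kappa$.

## A Appendix: Proof of Lemma 4.4

A *formal immersion* of a $d$-manifold into $\mathbb R^d$ is a pair $(f,F)$, where $f$ is a smooth map and $F$ is a smooth, pointwise invertible, $\mathbb R^d$-valued 1-form. We use the relative form of the immersion theorem for open manifolds, which goes back to Hirsch [10]; see [8, Section 7.2].

**Theorem A.1** *Let $O$ be an open subset of $\mathbb R^d$. Let $K\subset O$ be compact, and suppose that no component of $O\setminus K$ has compact closure in $O$. Then every formal immersion of $O$ with $F=df$ near $K$ can be smoothly deformed, through formal immersions and without change near $K$, into one with $F=df$ everywhere.*

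We apply this theorem in a bounded number of stages and obtain uniform bounds by compactness.

By Lemma 4.3, after rescaling the metric and frame of $\hat G$ by a constant, normal coordinates exist on all balls of radius 10. In these coordinates the metric, the frame and their inverses are bounded with all derivatives. Take a maximal 1-separated set and split it into 20-separated classes $\Pi_1,\dots,\Pi_J$, with $J$ independent of $r$. Put $\delta=1/(4J)$, and let $\mathcal D$ be a maximal $\delta$-separated set. For integers $0\le j\le J$ and real $0\le a\le J$, define
$$U_j=\Big\{\operatorname{dist}(\cdot,\Pi_1\cup\dots\cup\Pi_j)<2-\frac jJ\Big\},\qquad V_a=\Big\{\operatorname{dist}(\cdot,\mathcal D)>\frac\delta8\Big(1+\frac aJ\Big)\Big\}.$$
Thus $U_0=\emptyset$ and $U_J=\hat G$.

We construct smooth maps $f_j$ and 1-forms $F_j$ on $\hat G$, bounded with all derivatives, such that
$$F_j^{-1}\text{ is bounded on }V_j,\qquad F_j=df_j\text{ on }U_j\cap V_j.\tag{15}$$
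Then $f_J$ proves the lemma. Start with $f_0=0$ and with $F_0$ the coframe.

At stage $j$ we change $(f_{j-1},F_{j-1})$ only in the disjoint balls $B(x,5)$, $x\in\Pi_j$. In normal coordinates at $x$, the *local datum* consists of the metric, the pair $(f_{j-1},F_{j-1})$, and the points of $\mathcal D$ and of $\Pi_1\cup\dots\cup\Pi_{j-1}$, all restricted to the closed ball of radius 9. Use $C^\infty$ convergence for the functions and Hausdorff convergence for the finite sets. By the Arzelà–Ascoli theorem, these data, over all $x$ and $r$, have compact closure. Every datum in the closure satisfies (15) at stage $j-1$ on the ball of radius 6, and every point of that ball is within $\delta$ of its set $\mathcal D$.

Fix a datum in the closure, with pair $(f,F)$. Write $B(a)$ for the coordinate ball of radius $a$, and put
$$O=B(5)\cap V_{j-1},\qquad Q=\overline{B(4)}\cap\overline{V_{j-3/4}}.$$
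Let $K$ consist of the points of $Q$ at distance at least $2\delta$ from the complement of $U_{j-1}$. Then $K$ is compact, and $F=df$ near $K$.

Every $z\in O\setminus K$ is joined to the complement of $O$ by a path that avoids $K$. If $z\notin Q$, move radially away from the origin or toward a nearby point of $\mathcal D$. If $z\in Q$, then $z$ lies in an open ball of radius $2\delta$ centered outside $U_{j-1}$. This ball is connected, misses $K$, and contains a point of $\mathcal D$, which is not in $O$.

Theorem A.1 therefore gives a deformation $(f^s,F^s)$, $0\le s\le1$. Choose a smooth $\psi\in[0,1]$, supported in $Q$ and equal to 1 near $\overline{B(3)}\cap\overline{V_{j-1/2}}$. Set
$$(f',F')(z)=\big(f^{\psi(z)}(z),\,F^{\psi(z)}(z)\big)$$
on $O$, and $(f',F')=(f,F)$ elsewhere. Then $F'$ is invertible on $O$, and $F'=df'$ on $B(3)\cap V_{j-1/2}$. The pair is unchanged at all points within distance $2-j/J+2\delta$ of $\Pi_1\cup\dots\cup\Pi_{j-1}$.

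The same correction works for all nearby data. Let $(\tilde f,\tilde F)$ be the pair of such a datum. Write $\alpha=F-df$ and $\tilde\alpha=\tilde F-d\tilde f$. Fix a cutoff $\zeta$, equal to 1 on $B(2)$ and supported in $B(3)$, and define
$$\tilde f'=\tilde f+(f'-f),\qquad\tilde F'=\tilde F+(F'-F)-\zeta(\tilde\alpha-\alpha).$$
Then
$$\tilde F'-d\tilde f'=(F'-df')+(1-\zeta)(\tilde\alpha-\alpha).\tag{16}$$
If the datum is close enough, then within $B(5)$ its set $V_j$ is contained in the set $V_{j-1/2}$ of the fixed datum. Consider a point of this set $V_j$. If it lies in $B(2)$, then (16) vanishes there because $\zeta=1$. If it lies within $2-j/J$ of the nearby datum's set $\Pi_1\cup\dots\cup\Pi_{j-1}$, then $\alpha$, $\tilde\alpha$ and $F'-df'$ all vanish there, by the margin $2\delta$ above. This proves the second condition in (15).

Moreover, $\tilde F'$ is uniformly close to $F'$, which is invertible on the compact set $\overline{B(4)}\cap\overline{V_{j-1/2}}$. Nothing has changed outside $\overline{B(4)}$. This proves the first condition in (15), with a bound that is uniform over a neighborhood of the fixed datum.

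Finitely many such neighborhoods cover the closure of the set of data. Hence only finitely many fixed corrections are needed, and the resulting pairs are bounded with all derivatives, independently of $x$ and $r$. Making the correction at every $x\in\Pi_j$ gives $(f_j,F_j)$. **Q.E.D.**
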